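# How Much of a Causal Graph Can a Fixed Budget of Interventions Reveal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observational data leave some edges of a causal DAG unoriented, and a limited budget of interventions resolves only part of them. We determine, up to an absolute constant, how many edges can be guaranteed in expectation for every essential graph and every budget $k$. The answer is a packing number of the essential graph. A randomized non-adaptive design attains it on every DAG in the equivalence class, and there is a DAG on which even an oracle who knows the truth does only a constant factor better. The design and this DAG are both computed in polynomial time. We then show that $O((k/\epsilon)\log(2/\epsilon))$ non-adaptive interventions achieve a $1-\epsilon$ fraction of the oracle's guarantee for budget $k$. This budget is optimal up to the logarithm and does not depend on the order, degrees or clique sizes of the graph. Both results extend to interventions on several variables at once.

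*Keywords:* Causal Structure Learning, Budgeted Experiment Design, Adaptivity, Chordal Graphs, Min-Max Theorems.

## 1 Introduction

Without assumptions on the causal mechanisms, observational data identify a causal DAG only up to Markov equivalence. The remaining edges have to be oriented by interventions. Ghassami et al. (2019) distinguish two questions about this task:

1. How many interventions are needed to orient every edge?
2. How much of the graph can be oriented when the number of interventions is fixed?

The first question has a structural answer. Let $r$ be the number of maximal cliques in the undirected part of an essential graph on $p$ vertices. An oracle who knows the DAG, and only has to confirm it, needs between $(p-r)/2$ and $p-r$ interventions (Porwal et al., 2022). An experimenter cannot match this oracle. The worst-case overhead is $\Theta(\log p)$ for adaptive designs and $\Theta(p)$ for non-adaptive ones (Choo et al., 2022; Choo and Shiragur, 2023b).

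For the second question there are optimization algorithms, but to our knowledge no description of the optimum on general graphs. We give one for the expected gain that can be guaranteed on every member of the equivalence class. Our contributions are the following.

- **A min-max theorem.** We define three kinds of local configuration, called probes, and let $\Lambda(k)$ be the largest total size of $k$ disjoint probes. The guarantees of the best randomized non-adaptive design, the best adaptive design and the oracle are all $\Theta(\Lambda(k))$ (Theorem 1).
- **Approaching the oracle.** A non-adaptive design with $O((k/\epsilon)\log(2/\epsilon))$ targets obtains a $1-\epsilon$ fraction of the oracle's guarantee for budget $k$ (Theorem 2). In particular, the $\Theta(\log p)$ and $\Theta(p)$ overheads above become constants once any fixed fraction of the edges may stay unoriented in expectation (Corollary 1).
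- **Larger interventions and limits.** With $k$ hard interventions of size $q$, the answer is $\Theta(\Lambda(kq))$ (Corollary 2). Randomization is necessary, so is a budget of $\Omega(k/\epsilon)$, and the oracle cannot be matched on each DAG separately (Proposition 1).

Section 2 reviews earlier work, and Sections 3 and 4 set up the problem. Section 5 presents the min-max theorem and Section 6 the design that approaches the oracle. Section 7 contains the extension and the limits, and Section 8 concludes. Proofs are given in the appendices.

## 2 Related Works

Hauser and Bühlmann (2014) choose a single target that maximizes the worst-case number of oriented edges. Ghassami et al. (2018, 2019) treat a general budget. They prove that the average gain is submodular, which yields a greedy $(1-1/e)$-approximation. The 2019 paper also solves the worst-case problem for trees and leaves general structures open. AhmadiTeshnizi et al. (2020) give a dynamic program for the worst-case objective, Wienöbst et al. (2021) sample from the equivalence class in polynomial time, and Sussex et al. (2021) optimize the average gain with multi-variable interventions. These works compare a design with the best design of the same kind. We estimate the attainable gain itself and compare different kinds of design.

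Lower bounds that hold even for an oracle were developed for full identification by Squires et al. (2020), Porwal et al. (2022) and Choo et al. (2022). Eberhardt (2010) and Hu et al. (2014) study randomized designs for full identification. Choo and Shiragur (2023a) and Shiragur et al. (2023) orient a prescribed set of edges adaptively. The Meek separators of the latter paper play a role similar to our Lemma 6, but are found by adaptive binary search.

We borrow several tools. Choo and Shiragur (2023a) proved that the targets orienting a given edge form an interval in the Hasse diagram, and Lemma 2 is an explicit form of their result. Orienting a chordal graph one clique at a time follows Wienöbst et al. (2021). The tree partitioning step is that of Ghassami et al. (2019). The nesting of submodular minimizers is due to Topkis (1978), and the sampling estimate in Lemma 6 is in the style of Clarkson and Shor (1989).

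## 3 Preliminaries

### 3.1 Graphical Notation and Terminology

Throughout, $H$ is an undirected chordal graph with vertex set $V$, $p$ vertices and $m$ edges. For $C\subseteq V$, let $N(C)$ be the set of vertices outside $C$ that have a neighbor in $C$. A *lobe* is a non-empty connected set $C$ for which $N(C)$ is a clique, possibly empty. If $K$ is a clique, every component of $H-K$ is a lobe.

An orientation of $H$ is *moral* if it is acyclic and every parent set is a clique. Let $\mathcal M$ be the set of moral orientations. We use three standard properties of chordal graphs (see Blair and Peyton, 1993):

- There are at most $p$ maximal cliques, and they can be listed in polynomial time.
- Any clique, in any order, begins a topological order of some moral orientation.
- Every lobe $C$ contains a vertex adjacent to all of $N(C)$.

For $G\in\mathcal M$, write $a\preceq b$ if $a=b$ or $a$ is an ancestor of $b$. Let $\mathrm{Desc}(a)=\{b:a\preceq b\}$ and $\mathrm{Pa}[a]=\mathrm{Pa}(a)\cup\{a\}$. Every clique is linearly ordered by $\preceq$.

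**Lemma 1.** *Let $G\in\mathcal M$.*

*(a) The ancestors of each vertex form a chain, so the Hasse diagram of $\preceq$ is a rooted forest.*

*(b) $\mathrm{Desc}(x)$ is the component of $H-\mathrm{Pa}(x)$ that contains $x$.*

*(c) Let $K$ be a clique and $y\in K$. At most one component of $H-K$ contains a parent of $y$. If a component $C$ contains none, and $y\preceq t$ for some $t\in N(C)$, then $C\subseteq\mathrm{Desc}(y)$.*

An *arc* is an ordered pair $e=(u,v)$ of adjacent vertices, and $v$ is its *head*. Each edge of $H$ gives two arcs. The *source set* $W(e)$ is the component containing $u$ after deleting $v$ and all neighbors of $v$ other than $u$. For a lobe $C$, define

$$F(C)=\{e:\text{the head of }e\text{ is in }C\text{ and }W(e)\cap N(C)\neq\emptyset\}.$$

These sets depend only on $H$. Since $W(e)$ is connected and contains $u$, an arc with head in $C$ belongs to $F(C)$ whenever $W(e)\not\subseteq C$. Also, if $C$ is a component of $H-K$ for a clique $K$, then

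$$e\in F(C)\ \Longrightarrow\ K\setminus N(C)\subseteq W(e). \tag{1}$$

Indeed, a vertex of $K\setminus N(C)$ is not adjacent to the head of $e$, and is adjacent to a vertex of $W(e)\cap N(C)$.

### 3.2 Interventional Structure Learning

We adopt the assumptions of Ghassami et al. (2019). There are no latent confounders, the observational and interventional distributions are Markov and faithful, and the essential graph is known. Let $H$ consist of its undirected edges. Then $H$ is chordal, and we identify the Markov equivalence class with $\mathcal M$.

Singleton interventions on the vertices of $I\subseteq V$ reveal the directions of the edges incident to $I$. Let $R(I,G)$ be the set of arcs shared by all members of $\mathcal M$ that agree with $G$ on those edges. The *gain* is $D(I,G)=|R(I,G)|$. We abbreviate $R(\{x\},G)$ to $R(x,G)$ and use two published results.

**Fact 1** (Hauser and Bühlmann, 2012, Propositions 15 and 16, Theorem 18). *Directing exactly the arcs of $R(I,G)$ turns $H$ into a chain graph. A vertex outside a chain component that has a child in the component is a parent of all its vertices. Giving each chain component an arbitrary moral orientation produces a member of $\mathcal M$ that agrees with $G$ on the edges incident to $I$.*

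**Fact 2** (Ghassami et al., 2019, Lemma 7; see Choo and Shiragur, 2023a, for a corrected proof). *$R(I,G)=\bigcup_{x\in I}R(x,G)$.*

The next lemma describes what a single target reveals.

**Lemma 2.** *An arc $e=(u,v)$ belongs to $R(x,G)$ if and only if $v\in\mathrm{Desc}(x)$ and $W(e)\cap\mathrm{Pa}[x]\neq\emptyset$. In that case, the directions of at most two edges incident to $x$ already force $u\to v$.*

## 4 Problem Description

We compare three guarantees for a budget $k\ge1$. A randomized non-adaptive design is a distribution $\sigma$ on sets of at most $k$ targets, and it may depend only on $H$. The best guarantee of such a design is

$$D_{\rm rand}(k)=\max_\sigma\ \min_{G\in\mathcal M}\ \mathbb E_{I\sim\sigma}\,D(I,G).$$

This is the worst-case objective of Ghassami et al. (2019) with mixed strategies allowed. Define $D_{\rm ada}(k)$ in the same way for randomized policies that see each outcome before choosing the next target. Finally, an oracle chooses its targets knowing $G$, and guarantees

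$$D_{\rm ora}(k)=\min_{G\in\mathcal M}\ \max_{|J|\le k}\ D(J,G).$$

Clearly $D_{\rm rand}(k)\le D_{\rm ada}(k)\le D_{\rm ora}(k)$. No prior on $\mathcal M$ is assumed, so a lower bound on $D_{\rm rand}(k)$ also bounds the optimal average gain under every prior. Our aim is to express all three quantities in terms of $H$.

## 5 Characterizing the Learnable Portion

### 5.1 Probes

A probe is a set of arcs together with a rule for drawing one target.

**Definition 1.** A *probe* $A$ has one of the following three forms. Its *size* is $|A|$.

- *Clique probe.* For a clique $K$ with $n\ge2$ vertices, $A$ consists of at least $\frac{11}{12}n(n-1)$ arcs inside $K$. The target is uniform on $K$.
- *Separator probe.* For distinct lobes $C,C'$ with $N(C)=N(C')=S$, the set $A$ consists of $n\geq1$ arcs of $F(C)$ and $n$ arcs of $F(C')$. Fix $s_e\in W(e)\cap S$ for each $e\in A$. The target is $s_e$ for a uniform $e\in A$.
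- *Crossing probe.* For a clique $K$, the set $A$ consists of distinct arcs $e_1,\dots,e_n,f_1,\dots,f_n$ with $n\geq1$. Each $a\in A$ lies in $F(C_a)$ for a component $C_a$ of $H-K$, and no component serves more than $n/8$ arcs. There are an integer $\tau$ and vertices $y_1,\dots,y_n$ such that, for every $i$,
$$|N(C_{e_i})|\le\tau\le|N(C_{f_i})|,\qquad y_i\in N(C_{e_i})\cap W(f_i).$$
The target is $y_i$ for a uniform $i$.

**Example 1.** On a path with an even number of edges, the arcs pointing away from the middle vertex form a separator probe. In a star with $2n\ge16$ leaves, the arcs leaving the center form a crossing probe, with $K$ the center and $\tau=1$.

**Lemma 3.** *For every probe $A$ and every $G\in\mathcal M$, the target $y$ of the probe satisfies $\mathbb E\,|R(y,G)\cap A|\ge|A|/16$.*

**Definition 2.** The *packing number* $\Lambda(k)$ is the largest total size of at most $k$ pairwise arc-disjoint probes.

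Drawing one target from each probe gives $D_{\rm rand}(k)\ge\Lambda(k)/16$. The main task is the converse: if there is no large packing, then some DAG hides most of its edges from every set of $k$ targets.

### 5.2 Constructing a Hard DAG

**Definition 3.** A *decomposition* of $H$ is a rooted forest whose nodes are lobes. Its roots are the components of $H$. Each node $C$ is assigned a maximal clique $K(C)$ of $H$ that contains $N(C)$ and meets $C$. The children of $C$ are the components of $H[C\setminus K(C)]$. The set $K(C)\cap C$ is the *block* of $C$, and is given a linear order.

The blocks partition $V$, and the children of $C$ are components of $H-K(C)$. Listing the blocks with parents before children gives a linear order $<$ on $V$, in which $N(C)$ precedes $C$ for every node $C$. Let $G_0$ orient $H$ according to $<$. The parents of a vertex $x$ in the block of $C$ are $N(C)$ and the earlier vertices of that block. Hence $G_0\in\mathcal M$, and the descendants of $x$ lie in $C$.

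**Lemma 4.** *Given a set $U$ of arcs and an integer $\lambda\ge0$, one can find in polynomial time either*

*(a) a probe that is disjoint from $U$ and has size greater than $\lambda$, or*

*(b) a decomposition, with orientation $G_0$, and a set $U^+$ of arcs such that $|U^+|\le6|U|$ and $|R(x,G_0)\setminus U^+|\le19\lambda$ for every $x\in V$.*

Each kind of probe obstructs one step of the construction. If there is no large separator probe, we can choose the cliques $K(C)$. If there is no large crossing probe, we can order the blocks. If there is no large clique probe, we can account for the edges inside the blocks.

> **Algorithm 1: Packing probes**
>
> 1. Set $U=\emptyset$.
> 2. For $\lambda=2m,2m-1,\dots,0$: apply Lemma 4 repeatedly, appending each probe to a list and adding its arcs to $U$, until outcome (b) occurs. Store that outcome as the certificate of level $\lambda$.
> 3. Output the list and the certificates.

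The list has at most $2m$ probes, so the algorithm runs in polynomial time. Let $\Lambda_k\le\Lambda(k)$ be the total size of its first $k$ probes, or of all of them if there are fewer than $k$.

**Theorem 1.** *For every essential graph and every $k\geq1$,*

$$\tfrac1{16}\Lambda(k)\ \le\ D_{\rm rand}(k)\ \le\ D_{\rm ada}(k)\ \le\ D_{\rm ora}(k)\ \le\ 25\,\Lambda(k).$$

*Drawing one target from each of the first $k$ probes of Algorithm 1 gives expected gain at least $\Lambda_k/16$ on every DAG in the class. One of the stored certificates satisfies*

$$|U^+|\le6\Lambda_k,\qquad |R(x,G_0)\setminus U^+|\le19\Lambda_k/k\quad\text{for all }x\in V, \tag{2}$$

*and on its DAG $G_0$ no $k$ targets orient more than $25\Lambda_k$ edges.*

Algorithm 1 does not take $k$ as input. It therefore gives a single random sequence of targets, every prefix of which is optimal up to a constant factor.

## 6 Approaching the Oracle

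A constant-factor estimate does not distinguish learning a tenth of the graph from learning nearly all of it. We now move the loss from the gain to the budget.

The true DAG $G$ may be very different from the hard DAG $G_0$, so we compare them through a third DAG. For a target set $I$, let the *hybrid* $G^I$ contain the arcs of $R(I,G)$ and follow $G_0$ on all other edges. By Fact 1, $G^I\in\mathcal M$. Let $B(x)$ be the chain component containing $x$ after intervening on $I$ in $G$. Let $E_x$ be the set of arcs of $R(x,G_0)$ with both ends in $B(x)$.

**Lemma 5.** *For all $G$, $I$ and $k$,*

$$D_{\rm ora}(k)\ \le\ \max_{|J|\le k}D(J,G^I)\ \le\ D(I,G)+\max_{|J|\le k}\Big|\bigcup_{x\in J}E_x\Big|.$$

By (2), each $E_x$ has few arcs outside $U^+$. It remains to choose $I$, without knowing $G$, so that the sets $E_x$ also have few arcs inside $U^+$.

We use the following *selection procedure* on a rooted forest with non-negative node weights and a threshold $\theta>0$. Visit the nodes from the bottom up. Whenever the remaining subtree of the current node has weight at least $\theta$, select the node and remove that subtree. If the total weight is $w$, at most $w/\theta$ nodes are selected. Every connected set of unselected nodes has weight less than $\theta$.

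> **Algorithm 2: Cutting a set of arcs**
>
> *Input:* a decomposition with order $<$, a set $U$ of arcs, and an integer $M\ge1$. If $U=\emptyset$, output $\emptyset$.
>
> 1. Weight each node by the number of arcs of $U$ whose head is in its block. Run the selection procedure with $\theta=|U|/M$.
> 2. Call the selected nodes and their ancestors the *spine*. A *fork* is a node with at least two children on the spine. *Mark* the selected nodes, the forks, and the spine children of forks.
> 3. Start with $I=\emptyset$. For each marked node $C$ that has a nearest marked proper ancestor $C^-$, add to $I$ the earliest vertex of $N(C^-)\setminus N(C)$, if there is one.
> 4. Give each arc $e\in U$, with head $v$, the following *witnesses* whenever they exist:
>    - $w_0(e)=v$;
>    - $w_1(e)$, the earliest vertex of $W(e)\cap N(C)$, where $C$ is the lowest marked node containing $v$;
>    - $w_2(e)$, the earliest vertex of $W(e)\cap N(C)$, where $C$ is the highest node off the spine containing $v$.
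> 5. Draw $M$ independent uniform arcs from $U$, add their witnesses to $I$, and output $I$.

The spine has at most $M$ leaves. It therefore has at most $M$ forks and at most $2M$ spine children of forks. Thus at most $4M$ nodes are marked, and $|I|\le7M$.

**Lemma 6.** *For every $G\in\mathcal M$ and $1\le k\le M$, the output of Algorithm 2 satisfies*

$$\mathbb E\max_{|J|\le k}\Big|U\cap\bigcup_{x\in J}E_x\Big|\ \le\ \frac kM\Big(7+2\ln\frac Mk\Big)|U|.$$

The lemma rests on a structural property. Apart from a few exceptions, the arcs of $U\cap E_x$ have witnesses in just two cliques of $B(x)$, even when $B(x)$ is large. A random sample is unlikely to leave such cliques untouched if they contain many witnesses.

**Theorem 2.** *For every essential graph and every integer $M\ge1$, one can sample in polynomial time a set $I$ of at most $8M$ targets such that, for all $G\in\mathcal M$ and $1\le k\le M$,*

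$$D_{\rm ora}(k)\ \le\ \Big(1+1000\,\frac kM\Big(1+\ln\frac{M}{k}\Big)\Big)\,\mathbb E\,D(I,G).$$

The *verification number* $\nu(G)$ is the least size of a set $J$ with $D(J,G)=m$.

**Corollary 1.** *Let $0<\epsilon<1$. A non-adaptive design with $O((k/\epsilon)\log(2/\epsilon))$ targets has expected gain at least $(1-\epsilon)D_{\rm ora}(k)$ on every DAG in the class. If $G^*$ is the true DAG, a non-adaptive design with $O((\nu(G^*)/\epsilon)\log(2/\epsilon))$ targets orients at least $(1-\epsilon)m$ edges in expectation. Both designs are computed from the essential graph alone.*

## 7 Larger Interventions and Limits of the Results

A hard intervention on a set reveals the direction of each edge with exactly one end in that set (Hauser and Bühlmann, 2012, Theorem 10). The three guarantees of Section 4 extend to such interventions in the obvious way.

**Corollary 2.** *With $k$ hard interventions of size at most $q$, the non-adaptive, adaptive and oracle guarantees all lie between $\Lambda(kq)/108$ and $25\Lambda(kq)$. A non-adaptive design with $O((k/\epsilon)\log(2/\epsilon))$ such interventions achieves a $1-\epsilon$ fraction of the oracle's guarantee.*

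Up to constants, therefore, only the total number of perturbations matters. The next proposition shows which features of the results are unavoidable.

**Proposition 1.**

*(a) Fix $k$ and $M$. On $k$ disjoint paths of order $n\to\infty$, we have $D_{\rm rand}(M)\le\big(\frac M{M+k}+o(1)\big)D_{\rm ora}(k)$. Hence the first claim of Corollary 1 requires at least $k(1-\epsilon)/\epsilon$ targets.*

*(b) On a complete graph, every deterministic policy with $k$ targets, adaptive or not, gains at most $kp$ on some DAG. In contrast, $D_{\rm rand}(1)\ge p(p-1)/6$.*

*(c) For every integer $t\geq 1$, there is an essential graph on which every random target $y$ satisfies $\mathbb E\,D(\{y\},G)\le\frac{10}t\max_xD(\{x\},G)$ for some $G\in\mathcal M$.*

## 8 Conclusion

The expected number of edges that $k$ interventions can be guaranteed to orient is determined, up to an absolute constant, by a packing number of the essential graph. A non-adaptive experimenter can nearly match this guarantee for an adaptive experimenter or an oracle, at the cost of a constant-factor increase in the budget.

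The constants have not been optimized, and we do not know whether the factor $\log(2/\epsilon)$ in Corollary 1 is needed. The results concern randomized designs in the population setting. They do not address the computation of an optimal deterministic design, finite samples, or latent confounders.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** (a) The parents of $v$ form a clique. Every proper ancestor of $v$ is therefore equal to, or an ancestor of, its last parent. The claim follows by induction.

(b) The set $\mathrm{Desc}(x)$ is connected and avoids $\mathrm{Pa}(x)$. Suppose $z\notin\mathrm{Desc}(x)$ is adjacent to $d\in\mathrm{Desc}(x)$. Then $z\to d$. If $d\ne x$, the predecessor of $d$ on a directed path from $x$ is adjacent to $z$ by morality. Repeating this step gives $z\to x$.

(c) The first claim holds because $\mathrm{Pa}(y)$ is a clique. For the second, $C\cup\{y,t\}$ is connected and avoids $\mathrm{Pa}(y)$, so (b) applies. ∎

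**Lemma 2.** *Sufficiency.* Let $s\in W(e)\cap\mathrm{Pa}[x]$ and take a shortest directed path from $x$ to $v$. This path is induced. Let $G'\in\mathcal M$ agree with $G$ on the edge $sx$, if $s\ne x$, and on the first edge of the path, if $x\ne v$. Morality forces the whole path in $G'$, so $s$ is a proper ancestor of $v$ in $G'$.

Suppose $v\to u$ in $G'$. The connected set $W(e)$ then contains both the descendant $u$ and the non-descendant $s$ of $v$. By Lemma 1(b), it contains a parent of $v$. This is impossible, because $u$ is the only neighbor of $v$ in $W(e)$.

*Necessity.* Suppose $u\to v$ in $G$ and the condition fails. We construct a moral orientation that agrees with $G$ at $x$ and has $v\to u$.

If $v\notin\mathrm{Desc}(x)$, then also $u\notin\mathrm{Desc}(x)$. Reorient $H-\mathrm{Desc}(x)$ morally, with $v$ first. All edges between this graph and $\mathrm{Desc}(x)$ point into $\mathrm{Desc}(x)$, so the result is moral.

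Otherwise $v\in\mathrm{Desc}(x)$ and $W(e)$ avoids $\mathrm{Pa}[x]$. Lemma 1(b) gives $W(e)\subseteq\mathrm{Desc}(x)\setminus\{x\}$. Let $y$ be a $\preceq$-minimal vertex of $W(e)$ with $y\preceq u$. No parent of $y$ is in $W(e)$, so every parent of $y$ is adjacent to $v$. Take a moral orientation of $H[\mathrm{Pa}(y)\cup\mathrm{Desc}(y)]$ that begins with $\mathrm{Pa}(y)$ followed by $v$, and use it on the edges inside $\mathrm{Desc}(y)$. The result is moral and has $v\to u$. It changes no edge at $x$, since $x\notin\mathrm{Desc}(y)$. ∎

Lemmas 1(b) and 2 also give the following consequence:

$$u\to v\ \text{ and }\ u\preceq x\preceq v\quad\Longrightarrow\quad(u,v)\in R(x,G). \tag{3}$$

## Appendix B. Proof of Lemma 3

*Clique probe.* Two distinct positions in the order of $K$ have average distance $(n+1)/3$. By (3), a uniform target orients at least a third of the edges of $K$ in expectation, which is $n(n-1)/6$ arcs. At most $n(n-1)/12$ arcs inside $K$ are missing from $A$. The expectation is therefore at least $|A|/12$.

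*Separator probe.* The lobes $C$ and $C'$ are different components of $H-S$. Let $t$ be the last vertex of $S$ in $G$. By Lemma 1(c), one of the lobes, say $C$, lies in $\mathrm{Desc}(t)$. For $e,e'\in A\cap F(C)$, Lemma 2 shows that the target $s_{e'}$ orients $e$ whenever $s_e\preceq s_{e'}$. This holds for at least $n^2/2$ ordered pairs. The expectation is at least $(n^2/2)/(2n)=|A|/8$.

*Crossing probe.* Let $\pi(y)\in\{1,\dots,|K|\}$ be the position of $y$ in the order that $G$ induces on $K$. For $a\in A$, let $\alpha(a)$ be the first position in $W(a)\cap K$, and let $\beta(a)$ be the last position in $N(C_a)$. By (1), $K\setminus W(a)$ is a proper subset of $N(C_a)$. Hence

$$\alpha(a)\le|N(C_a)|\le\beta(a).$$

By Lemmas 1(c) and 2, a target with position in $[\alpha(a),\beta(a)]$ orients $a$ unless it has a parent in $C_a$. For any one target, this exception concerns a single component, and so at most $n/8$ arcs.

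If $\pi(y_i)\ge\tau$, the interval of $e_i$ contains $[\tau,\pi(y_i)]$. If $\pi(y_i)<\tau$, the interval of $f_i$ contains $[\pi(y_i),\tau]$. Suppose $h$ indices are of the first kind. There are then at least $h^2/2+(n-h)^2/2\ge n^2/4$ pairs $(i,j)$ for which $\pi(y_j)$ lies in the interval of $e_i$ or of $f_i$. The expectation is at least $n/4-n/8=|A|/16$. ∎

## Appendix C. Proof of Lemma 4

Call a lobe $C$ *heavy* if $|F(C)\setminus U|>\lambda$, and *light* otherwise. Let $\mathcal L$ be the family of all components of $H-K$, as $K$ ranges over the maximal cliques. It has at most $p^2$ members.

If two heavy members of $\mathcal L$ have the same neighborhood, take $\lambda+1$ arcs outside $U$ from each and return this separator probe. From now on, assume that there is no such pair.

**Step 1: choosing the cliques.** We build a decomposition in which every node is light. The roots are light because their neighborhoods are empty.

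Let $C$ be a light node. Its *candidates* are the maximal cliques that contain $N(C)$ and meet $C$, and at least one exists. For a candidate $K$, let $h_j(K)$ count the heavy $L\in\mathcal L$ with $|N(L)|=j$ that meet $K$. Choose the candidate $K$ whose vector $(h_1(K),h_2(K),\dots)$ is lexicographically largest.

Suppose a resulting child $C'$ is heavy. If $N(C)\not\subseteq N(C')$, then (1) gives $F(C')\subseteq F(C)$, which contradicts the lightness of $C$. Thus $N(C)\subseteq N(C')$. Any maximal clique $K'$ that contains $N(C')$ and meets $C'$ is therefore a candidate. It meets the heavy lobe $C'\in\mathcal L$, which $K$ does not.

Now consider a heavy $L\in\mathcal L$ that meets $K$ but not $K'$. We have $N(C')\subseteq K\subseteq L\cup N(L)$. Since $N(C')\subseteq K'$ avoids $L$, it follows that $N(C')\subseteq N(L)$. The inclusion is strict, because $L\ne C'$ and heavy members of $\mathcal L$ have distinct neighborhoods.

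Passing from $K$ to $K'$ thus decreases no coordinate with index at most $|N(C')|$, and increases the coordinate with that index. This contradicts the choice of $K$, so all children are light.

**Step 2: ordering a block.** Fix a node $C$ with block $Q$. If it has no children, order $Q$ arbitrarily. Otherwise, list its children $C_1,\dots,C_r$ in non-decreasing order of $|N(C_i)|$. Put $A_i=F(C_i)\setminus U$, so that $|A_i|\le\lambda$. For $e\in A_i$, let

$$S_e=N(C_i)\cap Q,\qquad T_e=W(e)\cap Q.$$

For $0\le j\le r$ and $X\subseteq Q$, define

$$c_j(X)=\sum_{i\le j}\big|\{e\in A_i:S_e\not\subseteq X\}\big|+\sum_{i>j}\big|\{f\in A_i:T_f\cap X\ne\emptyset\}\big|.$$

For $0<j<r$, form a bipartite graph with left side $\bigcup_{i\le j}A_i$ and right side $\bigcup_{i>j}A_i$. Join $e$ to $f$ when $S_e\cap T_f\ne\emptyset$. A matching with more than $8\lambda$ edges gives a crossing probe for the clique $K(C)$, with $\tau=|N(C_j)|$. If one exists, return it.

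Otherwise, König's theorem gives a vertex cover of size at most $8\lambda$. Let $X$ be the union of the sets $S_e$ over the left arcs outside the cover. Every arc counted by $c_j(X)$ belongs to the cover, so $\min c_j\le8\lambda$.

Each $c_j$ is a sum of submodular indicator functions. A minimizer $X_j$ of least cardinality can therefore be found in polynomial time. Set also $X_0=\emptyset$ and $X_r=Q$, for which $c_0(X_0)=c_r(X_r)=0$. For all $X,Y\subseteq Q$,

$$c_j(X\cap Y)+c_{j+1}(X\cup Y)\le c_j(X)+c_{j+1}(Y).$$

For arcs outside $A_{j+1}$, this is submodularity. For an arc in $A_{j+1}$, it holds because the arc's term in $c_j$ is increasing and its term in $c_{j+1}$ is decreasing.

Taking $X=X_j$ and $Y=X_{j+1}$ shows that $X_j\cap X_{j+1}$ minimizes $c_j$. Hence $X_j\subseteq X_{j+1}$. Order $Q$ so that every $X_j$ is an initial segment.

**Step 3: arcs inside blocks.** Call a block *used* if $U$ contains more than $1/12$ of the arcs inside it. In any other block with at least two vertices, the arcs outside $U$ form a clique probe. Return it if its size exceeds $\lambda$.

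If no probe has been returned, let $U^+$ consist of the arcs of $G_0$ that belong to $U$ or lie inside a used block. Exactly half of the arcs inside a block belong to $G_0$, and the blocks are disjoint. Hence $|U^+|\le6|U|$.

**Step 4: counting.** Let $x$ lie in the block $Q$ of a node $C$, and let $e=(u,v)\in R(x,G_0)\setminus U^+$. Then $e\notin U$. By Lemma 2, $v\in C$, and $W(e)$ contains a vertex $s\in\mathrm{Pa}_{G_0}[x]$. There are three cases.

- *$s\in N(C)$.* Then $e\in F(C)$, which accounts for at most $\lambda$ arcs.
- *$s\in Q$ and $v\in Q$.* Then $s$ is adjacent to $v$, so $s=u$. By Step 3, this accounts for at most $\lambda$ arcs.
- *$s\in Q$ and $v\in C_i$.* Then $e\in A_i$, and $T_e$ contains $s\le x$. A directed path from $x$ to $v$ enters $C_i$ from a vertex of $S_e$ that is no earlier than $x$. Choose $j$ with $x\in X_j\setminus X_{j-1}$. If $i<j$, then $e$ is counted by $c_{j-1}(X_{j-1})$. If $i>j$, it is counted by $c_j(X_j)$. Including $A_j$, this accounts for at most $17\lambda$ arcs.

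The total is at most $19\lambda$, and every step takes polynomial time. ∎

## Appendix D. Proof of Theorem 1

The lower bounds follow by summing Lemma 3 over disjoint probes.

To prove (2), suppose that the $k$-th probe is found at level $\lambda$. Then $\lambda<2m$, since there are only $2m$ arcs. Each of the first $k$ probes has size at least $\lambda+1$, so $\lambda+1\le\Lambda_k/k$. The certificate of level $\lambda+1$ was computed when $|U|\le\Lambda_k$, and hence satisfies (2). If fewer than $k$ probes are found, the certificate of level $0$ satisfies (2).

By Fact 2, every $J$ with $|J|\le k$ now satisfies

$$D(J,G_0)\le6\Lambda_k+19\Lambda_k\le25\Lambda(k).\qquad∎$$

## Appendix E. Proof of Lemma 5

The first inequality holds because $G^I\in\mathcal M$. By Fact 2, the second follows if we show that $R(x,G^I)\subseteq R(I,G)\cup E_x$.

Let $e\in R(x,G^I)\setminus R(I,G)$. Both ends of $e$ lie in one chain component $B$. By Fact 1, we may replace the orientation of $B$ in $G^I$ by any moral orientation.

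If $x\notin B$, we could reverse $e$ in this way without changing an edge at $x$. Thus $x\in B$. For the same reason, $e$ is oriented by $x$ in the graph $H[B]$ with orientation $G_0[B]$.

Apply Lemma 2 in $H[B]$. Descendant sets, parent sets and source sets computed there are subsets of those computed in $H$ with orientation $G_0$. Applying Lemma 2 in $H$ gives $e\in R(x,G_0)$, so $e\in E_x$. ∎

## Appendix F. Proof of Lemma 6

Assume $U\neq\emptyset$. We first prove a deterministic statement.

**Lemma 7.** *For every $G\in\mathcal M$, every output $I$ of Algorithm 2, and every $x$, there are cliques $Q_1,Q_2\subseteq B(x)\setminus I$, possibly empty, such that all but at most $2\theta$ arcs of $U\cap E_x$ have a witness in $Q_1\cup Q_2$.*

*Proof.* Write $B=B(x)$. We may assume $|B|\ge2$, so that $B\cap I=\emptyset$. In this proof, parents and descendants of vertices refer to $G$.

Let $Z$ be the set of vertices outside $B$ with a child in $B$. By Fact 1, each vertex of $Z$ is adjacent to all of $B$. Any other outside neighbor of $B$ is a child of each of its neighbors in $B$. It has no descendant in $B$, since a chain graph has no partially directed cycle.

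Let $C_0$ be the node whose block contains $x$. Consider a node $C$ strictly below $C_0$ that meets $B$. Since $B$ is connected and $x\notin C$, the clique $N(C)$ meets $B$. Call $C$ *clean* if $N(C)\subseteq B\cup Z$, and *dirty* otherwise. A dirty node $C$ has a vertex $d_C\in N(C)\setminus(B\cup Z)$, and this vertex has no descendant in $B$. We establish four claims.

**(i)** *A node has at most one dirty child.*

Suppose $C$ and $C'$ are dirty siblings, with $d_C\preceq d_{C'}$. Both meet $B$, so neither lies in $\mathrm{Desc}(d_C)$. By Lemma 1(c), $d_C$ has a parent in each, which the same lemma forbids.

**(ii)** *If $C$ is a dirty child of a node with clique $K$, then $K\cap B\subseteq N(C)$.*

As in (i), $d_C$ has a parent in $C$. Every vertex of $K\cap B$ is also a parent of $d_C$, so by morality it has a neighbor in $C$.

**(iii)** *If $e=(u,v)\in E_x$ has its head in a clean node $C$, then $W(e)\cap N(C)$ is a non-empty subset of $B$.*

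By Lemma 2, $W(e)$ contains a vertex $s\le x$. This vertex is outside $C$, so $W(e)$ meets $N(C)$. Every vertex of $Z$ is adjacent to $v$, while the only neighbor of $v$ in $W(e)$ is $u\in B$. Hence $W(e)$ avoids $Z$.

**(iv)** *Let $C$ be clean, and let $C'\subseteq C$ be a marked node with $N(C)\subseteq N(C')$. Every $e\in U\cap E_x$ with head $v\in C'$ has $w_1(e)\in N(C)\cap B$.*

List the marked nodes containing $v$, from $C'$ downward, as $C'=L_1\supset\dots\supset L_h$. We show by induction that $N(C)\subseteq N(L_i)$.

Suppose this holds for $i$ and fails for $i+1$. We have $N(L_i)\subseteq N(C)\cup C$, and $N(C)$ precedes $C$ in the order $<$. The earliest vertex $z$ of $N(L_i)\setminus N(L_{i+1})$ therefore lies in $N(C)\subseteq B\cup Z$. Step 3 of Algorithm 2 puts $z$ in $I$, so $z\in Z$. But then $z$ is adjacent to $v$, which gives the contradiction $z\in N(L_{i+1})$.

By (iii), $W(e)\cap N(L_h)$ contains a vertex of $N(C)$. Its earliest vertex $w_1(e)$ is then in $N(C)$ as well, and by (iii) it is in $B$. This proves (iv).

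Starting from $C_0$, follow dirty children for as long as possible. By (i), this gives a unique path $C_0,\dots,C_l$. Put $Q_1=K(C_l)\cap B$. By (ii), $Q_1$ contains $K(C_i)\cap B$ for every $i$.

Let $e\in U\cap E_x$ have head $v$, which lies in $C_0$. If $v$ is in the block of some $C_i$, then $w_0(e)\in Q_1$. Otherwise $v$ lies in a clean child $C$ of some $C_i$, and $N(C)\cap B\subseteq Q_1$. There are four cases.

1. *$C_i$ is off the spine.* Then $v$ lies in the first node of the path that is off the spine. The subtree of that node contains no selected node, so this case covers fewer than $\theta$ arcs in total.

2. *$C_i$ is on the spine and $C$ is not.* Then $C$ is the highest node off the spine containing $v$. By (iii), $w_2(e)\in Q_1$.

3. *$C$ is marked.* By (iv) with $C'=C$, we have $w_1(e)\in Q_1$.

4. *$C$ is on the spine and unmarked.* Then $C$ is the only spine child of $C_i$. Hence $C_i$ is the last spine node of the path, and $C$ is the same for all arcs in this case.

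   Follow the spine down from $C$ to the first marked node $C'$. The nodes passed before $C'$ are neither selected nor forks. So fewer than $\theta$ arcs of $U$ have their head in $C\setminus C'$.

   If any arcs remain, then $C'$ meets $B$. Let $C''$ be the lowest clean node on the path from $C$ to $C'$, ends included. All later nodes of this path are dirty, so (ii) gives $N(C'')\cap B\subseteq N(C')$. Every vertex of $N(C'')\cap Z$ is adjacent to $B\cap C'$, and hence also lies in $N(C')$. Thus $N(C'')\subseteq N(C')$. By (iv), every remaining arc has $w_1(e)\in Q_2:=N(C'')\cap B$.

If $Q_2$ has not been defined, take it to be empty. Only cases 1 and 4 have exceptions, and each has fewer than $\theta$. ∎

**Proof of Lemma 6.** Fix $G$. Weight each vertex by the number of arcs of $U$ for which it is a witness. These weights do not depend on the random sample, and their sum is at most $3|U|$. Run the selection procedure with threshold $\theta$ on the Hasse forest of $G$. It selects at most $3M$ vertices, which we call *posts*.

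For a post $b$, let $Y_b$ be the longest path that starts at $b$, runs toward the root, and avoids $I$. It is empty if $b\in I$. Let $\rho_b$ be the number of arcs of $U$ with a witness in $Y_b$.

For $t\ge0$, consider the shortest upward path from $b$ that contains witnesses of more than $t$ arcs. If there is no such path, then $\rho_b\le t$. Otherwise, $\rho_b>t$ implies that none of those arcs was sampled. Consequently,

$$\Pr(\rho_b>t)\le\exp(-tM/|U|)=\exp(-t/\theta),\qquad\mathbb E(\rho_b-t)^+\le\theta\exp(-t/\theta).$$

A non-empty clique $Q\subseteq B(x)\setminus I$ lies on the Hasse path between its first and last vertices. This path avoids $I$, since otherwise (3) would orient an edge of $B(x)$. If the path has no post, its weight is less than $\theta$. If $b$ is its lowest post, the part below $b$ has weight less than $\theta$, and the rest lies in $Y_b$.

Apply this to the at most $2k$ cliques that Lemma 7 gives for the vertices of $J$. We obtain a set $P$ of at most $2k$ posts such that

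$$\Big|U\cap\bigcup_{x\in J}E_x\Big|\ \le\ 4k\theta+\sum_{b\in P}\rho_b\ \le\ 4k\theta+2kt+\sum_{\text{all posts }b}(\rho_b-t)^+.$$

The last expression does not depend on $J$. For $t=\theta\ln(M/k)$, its expectation is at most $k\theta\,(7+2\ln(M/k))$. ∎

## Appendix G. Proofs of Theorem 2 and the Corollaries

**Theorem 2.** Take the certificate that satisfies (2) for budget $M$. Let $I_1$ be the output of Algorithm 2 on its decomposition, the set $U^+$ and the integer $M$. Let $I_2$ contain one target from each of the first $M$ probes. Then $I=I_1\cup I_2$ has at most $8M$ elements.

Fix $G$ and put $g=\mathbb E\,D(I,G)$. By monotonicity of the gain and Theorem 1, we have $g\ge\mathbb E\,D(I_1,G)$ and $g\ge\Lambda_M/16$.

Apply Lemma 5 to $I_1$ and take expectations. Bound the arcs outside $U^+$ by (2), and those inside $U^+$ by Lemma 6. This gives

$$D_{\rm ora}(k)\ \le\ g+\frac kM\Lambda_M\Big(19+6\Big(7+2\ln\frac Mk\Big)\Big)\ \le\ g+16g\,\frac kM\Big(61+12\ln\frac Mk\Big),$$

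which implies the claim. ∎

**Corollary 1.** Take $M=\lceil c\,(k/\epsilon)\ln(2/\epsilon)\rceil$ for a sufficiently large absolute constant $c$. The factor in Theorem 2 is then at most $1+\epsilon$.

For the second claim, assume $m\ge1$ and let $r$ be the number of maximal cliques of $H$. Porwal et al. (2022) prove that $(p-r)/2\le\nu(G)\le p-r$ for every $G\in\mathcal M$. Hence $k=p-r$ satisfies $D_{\rm ora}(k)=m$ and $k\le2\nu(G^*)$. ∎

**Corollary 2.** Singleton interventions on all the variables involved reveal every edge that the larger interventions reveal. The oracle's guarantee is therefore at most $D_{\rm ora}(kq)\le25\Lambda(kq)$.

For the lower bounds, consider a set $I$ of singleton targets and an arc $e\in R(I,G)$. By Fact 2 and Lemma 2, $e$ is forced by the edges from some $x\in I$ to at most two other vertices. Any intervention that contains $x$ and omits those vertices orients $e$.

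First, draw $I$ from an optimal packing of at most $kq$ probes, and split it into $k$ groups of size at most $q$. Keep each target independently with probability $1/3$. Each arc of $R(I,G)$ is oriented with probability at least $\frac13(\frac23)^2=\frac4{27}$. The expected gain is at least $\Lambda(kq)/108$.

Second, apply Theorem 2 with parameter $Mq$ and oracle budget $kq$. Place the targets uniformly at random into $8M$ groups with $q$ slots each. Two given targets share a group with probability at most $1/(8M)$, so each arc is lost with probability at most $1/(4M)$. Taking $M=\lceil c\,(k/\epsilon)\ln(2/\epsilon)\rceil$ with $c$ sufficiently large completes the proof. ∎

## Appendix H. Proof of Proposition 1

(a) The oracle intervenes on the $k$ roots and gains $m=k(n-1)$. Removing at most $M$ targets leaves at most $M+k$ segments, whose orders $n_j$ sum to at least $kn-M$. If the root of a path lies in a segment, the edges of that segment stay unoriented.

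Choose each root uniformly. By the Cauchy–Schwarz inequality, the expected number of unoriented edges is at least

$$\sum_j\frac{n_j(n_j-1)}n\ \ge\ \frac{(kn-M)^2}{n(M+k)}-k\ =\ \Big(\frac k{M+k}-o(1)\Big)m.$$

This holds for every target set, and hence for every distribution on target sets.

(b) Answer the policy so that its targets come first in the topological order, in the order in which it chooses them. No edge between two other vertices is then oriented. The bound for a uniform target was shown in Appendix B.

(c) Put $n=t^2$ and start with a clique $\{s_1,\dots,s_t\}$. For each $i$, add a clique $Q_i$ of $n$ vertices adjacent to $s_1,\dots,s_i$. Add also an independent set $V_i$ of $n$ vertices adjacent to $Q_i\cup\{s_1,\dots,s_{i-1}\}$.

Listing the $s_i$ in any order, then the $Q_i$, and then the $V_i$ gives a moral orientation, so the graph is chordal. At most $3n^2$ edges meet the initial clique, and at most $2n^2$ edges lie inside each $Q_i\cup V_i$.

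Call the orientation *closed* if the initial clique is ordered $s_1,\dots,s_t$, and *open* if $s_t$ comes first. In a closed orientation, Lemma 2 shows that an edge inside $Q_i\cup V_i$ can be oriented only by a target in $\{s_i\}\cup Q_i\cup V_i$. Every target then gains at most $5n^2$. In an open orientation, $s_t$ is the root and belongs to the source set of every arc from $Q_i$ to $V_i$. It therefore gains at least $tn^2$.

Take $t$ disjoint copies of this graph. Make one uniformly random copy open and the others closed. The oracle always gains at least $tn^2$. Each copy has at most $5tn^2$ edges, so any fixed target gains at most $5n^2+5tn^2/t=10n^2$ in expectation. The claim follows by averaging. ∎
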